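\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conclusion}[theorem]{Conclusion}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\begin{document}

\title{The exact rate of instability in X-ray phase contrast imaging with
unequal supports of phase shift and attenuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} The phase shift of an optically weak sample can be
interpolated from those circles of the frequency plane on which the
attenuation gives no contrast. The support of the attenuation plays no role in
such a formula. We ask what role it plays in stability. Let one component be
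supported in a disc of Fresnel number $\ff$ and the other in the concentric
disc of Fresnel number $\rho\ff$, $\rho\geq1$. We prove that the norm of the
inversion is $\exp\left((\gamma(\rho)+o(1))\pi\ff/4\right)$ and express
$\gamma$ by elliptic integrals. The known estimate has $\rho$ in place of
$\gamma(\rho)$, whereas $\gamma$ grows only from $1$ to $\pi/2$. The limit
$\pi/2$ is the exact exponent for reconstruction from the circles alone.

\textbf{AMS} subject classification 78A46 30H10 31A05

\section{Introduction}

In the contrast transfer function (CTF) model, the spectrum of a hologram is a
combination of the spectra of the phase shift and of the attenuation with
oscillating coefficients. One hologram determines both functions if they have
compact supports \cite{M1}. Maretzke and Hohage \cite{MH} proved that the norm
of the inversion is at most $C\exp(\pi\ff/4)$, where $\ff$ is the Fresnel
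number of a strip or a disc containing both supports. They also showed that
the norm is $O(\ff)$ for homogeneous objects, in which the two functions are
proportional. Finite detectors were treated in \cite{M2}. The loss of
stability caused by dropping homogeneity was studied in \cite{LLHS} for each
frequency separately. Palamodov \cite{P} found an explicit inversion by
interpolation from the circles where one of the two coefficients vanishes.

Palamodov's formula for one component does not use the size of the support of
the other. This raises a question: if the supports have different sizes, which
of them governs the amplification of noise? An example is a large
non-absorbing sample with a small absorbing inclusion. In this paper the exact
exponential rate is found for concentric discs with an arbitrary ratio of
areas (Theorem \ref{T}). The smaller disc governs, and the larger one changes
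the exponent by a factor less than $\pi/2$. The factor is exactly $\pi/2$ if
only the circles are used (Theorem \ref{TC}).

\section{CTF-model}

The unit of length is the geometric mean of the wavelength and the distance to
the detector. Then the central disc $B_{a}\subset\RR^{2}$ of area $a$ has
Fresnel number
\begin{equation*}
\ff=4a/\pi .
\end{equation*}
We write $\hat{u}(\xi)=\int e^{-2\pi i\mathbf{r}\cdot\xi}u(\mathbf{r})\dd
\mathbf{r}$, and $\Vert\cdot\Vert$ is the $L_{2}$ norm. The linearized
hologram $\Psi$ of an object with attenuation $\mu$ and phase shift $\varphi$
is given by
\begin{equation*}
\hat{\Psi}=\cos(\pi s)\hat{\mu}+\sin(\pi s)\hat{\varphi},\qquad s=|\xi|^{2}.
\end{equation*}
Fix $\alpha\in[0,1)$ and set $u+iw=e^{-i\pi\alpha}(\mu+i\varphi)$ with real
$u,w$. Then
\begin{equation}
\hat{\Psi}=\cos\pi(s-\alpha)\,\hat{u}+\sin\pi(s-\alpha)\,\hat{w}. \label{ctf}
\end{equation}
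We assume that
\begin{equation}
\operatorname{supp}u\subset B_{a},\qquad\operatorname{supp}w\subset B_{b},
\qquad b=\rho a,\quad\rho\geq1. \label{supp}
\end{equation}
The component with the smaller support is the attenuation for $\alpha=0$ and
the phase shift for $\alpha=1/2$. In general (\ref{supp}) describes an object
that is arbitrary in $B_{a}$ and homogeneous outside it. The map
$(u,w)\mapsto\Psi$ preserves real functions. We extend it linearly to complex
$u,w$, which changes none of the constants below.

Constants $c,C>0$ may depend on $\alpha$ and $\rho$, and we always take
$a\geq1$. By Theorems 1 and 2 of \cite{MH},\footnote{The Fresnel number in
\cite{MH} is $2\pi$ times ours.} for $u,w\in L_{2}(B_{b})$ and any real
$\beta$,
\begin{gather}
\Vert u\Vert+\Vert w\Vert\leq Cb^{-1/4}e^{b}\Vert\Psi\Vert, \label{mh1}\\
\Vert w\Vert\leq Cb\,\Vert\sin\pi(s-\beta)\,\hat{w}\Vert. \label{mh2}
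\end{gather}

\section{Growth of the norm of the inversion}

\textbf{Definition.} Let $N(\ff,\rho)$, where $\ff=4a/\pi$, be the least
number $N$ such that $\Vert u\Vert^{2}+\Vert w\Vert^{2}\leq
N^{2}\Vert\Psi\Vert^{2}$ for all $u,w\in L_{2}$ satisfying (\ref{supp}).

We have $1\leq N<\infty$ by (\ref{ctf}) and (\ref{mh1}). Let $K,E$ be the
complete elliptic integrals of modulus $k\in(0,1)$, let $k'^{2}=1-k^{2}$, and
let $Z$ be the Jacobi zeta function \cite{WW}, so that $Z(0)=0$ and
$Z'=\operatorname{dn}^{2}-E/K$. The numbers $p=E-k'^{2}K$ and $q=K-E$ are
positive. Consider the equation
\begin{equation}
\rho=\frac{q^{2}\,(Ep+k'^{2}Kq)}{p^{2}\,(Eq+Kp)}. \label{mod}
\end{equation}
Its right side tends to $1$ as $k\rightarrow0$, since $p\sim q$, and is
asymptotic to $K/2\rightarrow\infty$ as $k\rightarrow1$. For $\rho>1$ take any
root $k$ and put
\begin{equation}
\gamma(\rho)=\frac{\pi}{2}\max_{0\leq t\leq K}
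\left(\frac{\rho}{q}Z(t)+\frac{1}{p}Z(K-t)\right). \label{gam}
\end{equation}
Put also $\gamma(1)=1$.

\begin{theorem}
\label{T}For every $\rho\geq1$ and $\alpha\in[0,1)$,
\begin{equation}
\lim_{\ff\rightarrow\infty}\frac{\log N(\ff,\rho)}{\ff}
=\frac{\pi}{4}\gamma(\rho). \label{lim}
\end{equation}
The function $\gamma$ is continuous and nondecreasing, $1\leq\gamma<\pi/2$,
and $\gamma(\rho)\rightarrow\pi/2$ as $\rho\rightarrow\infty$.
\end{theorem}

\textbf{Remark.} It follows that (\ref{gam}) does not depend on the choice of
the root. Estimate (\ref{mh1}) bounds the limit by $\pi\rho/4$. For
comparison, $\gamma(2)\approx1.20$, $\gamma(4)\approx1.34$ and
$\gamma(100)\approx1.55$. The theorem does not determine the subexponential
factor in $N$.

The proof uses two lemmas of potential theory. Write $z=x+iy$ and put
$\HH=\{y>0\}$, $\Sigma=\HH\cap\{|x|\leq1\}$,
\begin{equation*}
P(z)=\re\frac{i}{z}=\frac{y}{|z|^{2}},\qquad
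P_{\ast}(z)=\sum_{j\in\ZZ}P(z+2j)
=\re\left(\frac{\pi i}{2}\cot\frac{\pi z}{2}\right).
\end{equation*}
Note that $P_{\ast}(\pm1+iy)=\frac{\pi}{2}\tanh\frac{\pi y}{2}$.

\begin{lemma}
\label{LB}For each $\rho\geq1$ there exist $y_{0}\geq0$ and continuous
functions $V,W$ on $\HH$, even in $x$, with the following properties.

(i) $W$ is harmonic off the ray $L=\{iy:y\geq y_{0}\}$. The function $V$ is
subharmonic, has period $2$, and is harmonic off $L+2\ZZ$.

(ii) $W-\rho P\rightarrow0$ in $\HH$ and $V-P\rightarrow0$ in $\Sigma$ as $z$
tends to a real point or to infinity.

(iii) $V(iy)<W(iy)$ for $0<y<y_{0}$.

(iv) Near each point $iy$ with $y>y_{0}$ we have $W\leq V$, and there is a
harmonic function equal to $W$ for $x\geq0$ and to $V$ for $x\leq0$.

(v) $\max_{y}V(1+iy)=\gamma(\rho)$. Moreover $V\geq\gamma(\rho)$ on a
polygonal path $\Gamma\subset\Sigma\cap\{x\geq0\}$ that starts at a point
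where $P\geq\gamma(\rho)$ and ends at a point $1+iy_{\ast}$.
\end{lemma}

We call $V$ and $W$ \textit{barriers}. They solve a contact problem of
Signorini type for two membranes that meet along the imaginary axis.

\begin{lemma}
\label{LC}Let $f_{0},f_{+},f_{-}$ be subharmonic in $\HH$ (or identically
$-\infty$), and let each of them be at most the maximum of the other two.

(A) Suppose that $f_{0}$ has period $2$, that
$f_{0}\leq\min(P_{\ast},2\rho/y)$, and that
$f_{\pm}(z)\leq\rho P(z)+\rho P(z\pm2)$ for $\pm x\geq0$. Then $f_{0}\leq V$.

(B) Suppose that $f_{+}(z+2)=f_{-}(z)$, $f_{0}\leq-\rho P$ and
$f_{\pm}\leq-P$. Then $f_{\pm}\leq-V$ on $\Sigma\cap\{\pm x\geq0\}$.
\end{lemma}

Part (A) will give the upper estimate in (\ref{lim}) and part (B) the lower
one. The lemmas are proved in Sections 7 and 8.

Triples $f_{j}$ arise as follows. Let $a$ run through a sequence tending to
infinity. Let $F_{+},F_{-}$ and $F_{0}=F_{+}+F_{-}$ be holomorphic functions
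in $\HH$, depending on $a$, such that $a^{-1}\log|F_{j}|$ are locally
uniformly bounded above. Set
\begin{equation}
f_{j}(z)=\limsup_{a\rightarrow\infty,\ \zeta\rightarrow z}
a^{-1}\log|F_{j}(\zeta)|. \label{up}
\end{equation}
This is the decreasing limit of the upper regularizations of the suprema over
the tails of the sequence. Hence it is subharmonic or identically $-\infty$
\cite{R}. By the triangle inequality each $f_{j}$ is at most the maximum of
the other two. If $f_{j}\leq M$ on a compact set, then
$|F_{j}|\leq e^{(M+o(1))a}$ uniformly on that set.

\textit{Proof of the properties of $\gamma$.} We take (\ref{lim}) and Lemma
\ref{LB} for granted. Since $N$ does not decrease when either disc is
enlarged, $\gamma(\rho)\leq\gamma(\rho')\leq(\rho'/\rho)\gamma(\rho)$ for
$\rho\leq\rho'$. The subharmonic function $V-P_{\ast}$ is bounded above and
vanishes on $\RR$. Thus $V\leq P_{\ast}$, and $\gamma<\pi/2$ by (v). If
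$\rho\rightarrow\infty$, then $k\rightarrow1$, $p\rightarrow1$ and
$Z(t)\rightarrow\tanh t$ for fixed $t$. As $Z\geq0$ on $[0,K]$, formula
(\ref{gam}) gives $\liminf\gamma\geq\frac{\pi}{2}\tanh t$ for every $t>0$.
$\square$

\section{The field on the central ray}

Let $u=u_{0}(\pi|\mathbf{r}|^{2})\in L_{2}(B_{a})$ be radial. Then
$\hat{u}(\xi)=G_{u}(|\xi|^{2})$, where
$G_{u}(s)=\int_{0}^{a}u_{0}(t)J_{0}(2\sqrt{\pi st})\dd t$. We call $G_{u}$ the
\textit{profile} of $u$. The field on the central ray at a complex distance
$z$, $y<0$, is
\begin{equation}
\tilde{u}(z)=\int\hat{u}(\xi)e^{-i\pi z|\xi|^{2}}\dd\xi
=\frac{1}{iz}\int_{0}^{a}u_{0}(t)e^{it/z}\dd t. \label{ax}
\end{equation}
Pairing with complex Gaussians is also the basic device in the interpolation
from square roots of integers in \cite{RV}. The function $\tilde{u}$ is
holomorphic for $z\neq0$, its norm in $L_{2}(\RR)$ is
$\sqrt{2\pi}\Vert u\Vert$, and expansion of the exponentials shows that
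\begin{equation}
G_{u}(s)=\frac{1}{2\pi}\oint\tilde{u}(z)e^{i\pi sz}\dd z \label{inv}
\end{equation}
for a contour going once around $0$.

We need some standard facts on model spaces \cite{GMR}. For an inner function
$\Theta$ in $\HH$ let $\mathcal{K}_{\Theta}=H^{2}\ominus\Theta H^{2}$, where
$H^{2}$ is the Hardy space of $\HH$ with the norm of $L_{2}(\RR)$. Write
$g^{\ast}(z)=\overline{g(\bar{z})}$. The map $g\mapsto\Theta g^{\ast}$ of
boundary values is an isometry of $\mathcal{K}_{\Theta}$, and
\begin{equation}
|g(z)|^{2}\leq\frac{1-|\Theta(z)|^{2}}{4\pi y}\Vert g\Vert^{2},\qquad
g\in\mathcal{K}_{\Theta},\ z\in\HH. \label{ker}
\end{equation}
Let $\Theta_{a}(z)=e^{-ia/z}$, so that $|\Theta_{a}|=e^{-aP}$. The
Paley--Wiener theorem and the substitution $z\mapsto-1/z$ show that the
functions $\tilde{u}^{\ast}$ fill exactly the space
$\mathcal{K}_{\Theta_{a}}$.

Now let $u,w$ be radial and satisfy (\ref{supp}), and write
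$\hat{\Psi}(\xi)=G_{\Psi}(|\xi|^{2})$. By (\ref{ctf}) the function
$h=2e^{-i\pi\alpha}\tilde{\Psi}$ equals
\begin{equation}
h(z)=(\tilde{u}+i\tilde{w})(z+1)+\varepsilon(\tilde{u}-i\tilde{w})(z-1),
\qquad\varepsilon=e^{-2\pi i\alpha}, \label{h}
\end{equation}
and $\Vert h\Vert^{2}=8\pi\Vert\Psi\Vert^{2}
=8\pi^{2}\int_{0}^{\infty}|G_{\Psi}|^{2}\dd s$.

\begin{lemma}
Let $d$ be the distance from $z$ to $\{-1,1\}$ and let
$Q(z)=\max(0,P(z-1)+P(z+1))$. Then
\begin{gather}
|h(z)|\leq b^{1/2}d^{-1}e^{bQ(z)}\Vert h\Vert,\qquad
|h'(z)|\leq Cb^{3/2}(d^{-2}+d^{-3})e^{bQ(z)}\Vert h\Vert, \label{hb}\\
\int_{0}^{\infty}|G_{\Psi}|^{2}\dd s\leq
Cb\int_{0}^{\infty}s|G_{\Psi}|^{2}\dd s. \label{wt}
\end{gather}
\end{lemma}

\textit{Proof.} By (\ref{h}), $h^{\ast}\in\mathcal{K}_{\Theta}$ for
$\Theta(z)=\Theta_{b}(z-1)\Theta_{b}(z+1)$. In $\HH$ we have
$1-|\Theta|^{2}\leq2bQ\leq4by/d^{2}$. Inequality (\ref{ker}) for $h^{\ast}$
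and for $\Theta h$ gives the first estimate in the two half-planes, and it
extends to $\RR$ by continuity. On the disc with centre $z$ and radius
$\frac{1}{2}\min(d,d^{2}/b)$ the function $bQ$ exceeds $bQ(z)$ by at most $4$.
The Cauchy inequality on this disc gives the second estimate.

By (\ref{inv}) and (\ref{h}),
$4\pi|G_{\Psi}(s)|=|\oint_{|z|=2b}h(z)e^{i\pi sz}\dd z|$. On this circle
$|h|\leq Cb^{-1/2}\Vert h\Vert$. Hence
$|G_{\Psi}(s)|^{2}\leq Cb\int_{0}^{\infty}|G_{\Psi}|^{2}$ for
$0\leq s\leq1/b$. For small $c$ the interval $[0,c/b]$ therefore carries at
most half of the last integral, and (\ref{wt}) follows. $\square$

\section{The upper estimate}

Here we prove that $N\leq e^{(\gamma+o(1))a}$, where $\gamma=\gamma(\rho)$.

\textbf{Radial objects.} Take any sequence $a\rightarrow\infty$ and any radial
pairs $u,w$ with $\Vert h\Vert\leq1$. Define
\begin{equation*}
F_{+}(z)=\sum_{j\geq1}\varepsilon^{-j}h'(z+2j-1),\qquad
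F_{-}(z)=\sum_{j\leq0}\varepsilon^{-j}h'(z+2j-1).
\end{equation*}
By (\ref{h}) the function $\tilde{w}$ cancels in the sum:
\begin{equation}
F_{0}(z)=F_{+}(z)+F_{-}(z)=2\sum_{j\in\ZZ}\varepsilon^{-j}\tilde{u}'(z+2j).
\label{F0}
\end{equation}
By Poisson summation, this is the elimination of $w$ on the circles
$s\in\alpha+\ZZ$ used in \cite{P}. The two halves $F_{\pm}$ retain the
information on the support of $w$.

Let $d_{0}$ be the distance from $z$ to $2\ZZ$. By (\ref{hb}), for all
$z\notin2\ZZ$,
\begin{equation}
|F_{\pm}(z)|\leq Cb^{3/2}(1+d_{0}^{-3})
\exp\Big(b\max_{j\geq0}Q(z\pm(2j+1))\Big). \label{Fb}
\end{equation}
The maximum is $0$ for $y\leq0$. In $\HH$ it is at most $2/y$, and it equals
$P(z)+P(z\pm2)$ if $\pm x\geq0$. Next, the function
\begin{equation*}
(1-e^{i\pi z})^{3}F_{0}(z)
\exp\left(-\frac{\pi ia}{2}\cot\frac{\pi z}{2}\right)
\end{equation*}
is bounded in $\HH$ by (\ref{ax}) and (\ref{F0}). Its modulus on
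$\RR\setminus2\ZZ$ is at most $Cb^{3/2}$ by (\ref{Fb}). Therefore
\begin{equation}
|F_{0}(z)|\leq Cb^{3/2}|1-e^{i\pi z}|^{-3}e^{aP_{\ast}(z)},\qquad z\in\HH.
\label{PL}
\end{equation}
Thus the functions (\ref{up}) satisfy the conditions of Lemma \ref{LC}(A), and
$f_{0}\leq V$.

By Lemma \ref{LB}(ii) we can fix $Y$ such that $V\leq\gamma$ on the line
$y=Y$. For $s>0$ consider the rectangle bounded by the lines $x=\pm1$, $y=Y$
and $y=-1/(1+s)$. On its boundary
\begin{equation*}
|F_{0}|\leq(1+s)^{3}e^{(\gamma+o(1))a}
\end{equation*}
uniformly in $s$. Indeed, for $y\leq0$ this follows from (\ref{Fb}). On the
parts of the vertical sides where $0<P_{\ast}\leq1/2\cdot\min(1,\gamma)$ it
follows from (\ref{PL}). The rest of the boundary lies in a fixed compact
subset of $\HH$ on which $f_{0}\leq V\leq\gamma$.

Only the term $j=0$ of (\ref{F0}) is singular inside the rectangle.
Integration by parts and (\ref{inv}) give
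\begin{equation*}
\oint F_{0}(z)(e^{i\pi sz}-1)\dd z=-4\pi^{2}is\,G_{u}(s),
\end{equation*}
and $|e^{i\pi sz}-1|\leq Cs$ on the contour. The sequence of objects was
arbitrary, so
\begin{equation}
|G_{u}(s)|\leq(1+s)^{3}e^{(\gamma+o(1))a}
\left(\int_{0}^{\infty}|G_{\Psi}|^{2}\right)^{1/2} \label{rad}
\end{equation}
uniformly for $s>0$ and for all radial pairs satisfying (\ref{supp}).

\textbf{General objects.} By density we may assume that $u,w$ are smooth. For
a unit vector $\theta$ write
\begin{equation}
\hat{u}(t\theta)=G_{u}^{0}(t^{2})+tG_{u}^{1}(t^{2}), \label{sl}
\end{equation}
and do the same for $w$ and $\Psi$. Since
$|\im(\xi_{1}^{2}+\xi_{2}^{2})^{1/2}|\leq|\im\xi|$ in $\mathbb{C}^{2}$, the
Paley--Wiener theorem shows that $G_{u}^{n},G_{w}^{n}$ are the profiles of a
radial pair satisfying (\ref{supp}), for $n=0,1$. The hologram of this pair
has profile $G_{\Psi}^{n}$. The cross terms cancel under
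$\theta\mapsto-\theta$, so
\begin{equation*}
\Vert\Psi\Vert^{2}=\frac{1}{2}\int_{S^{1}}\int_{0}^{\infty}
\left(|G_{\Psi}^{0}|^{2}+s|G_{\Psi}^{1}|^{2}\right)\dd s\dd\theta .
\end{equation*}
Apply (\ref{rad}) for $n=0,1$ and (\ref{wt}) for $n=1$, and integrate over
$\theta$. For the Sobolev norm of order $-9$ we obtain
\begin{equation}
\Vert u\Vert_{-9}:=\Vert(1+s)^{-9/2}\hat{u}\Vert\leq
e^{(\gamma+o(1))a}\Vert\Psi\Vert. \label{neg}
\end{equation}
To pass to the $L_{2}$ norm, square (\ref{ctf}) and apply (\ref{mh2}) to both
components:
\begin{equation*}
\Vert\Psi\Vert^{2}\geq cb^{-2}\left(\Vert u\Vert^{2}+\Vert w\Vert^{2}\right)
-\left\vert\int\sin2\pi(s-\alpha)\,\hat{w}\,\overline{\hat{u}}\dd\xi
\right\vert .
\end{equation*}
The last multiplier acts as convolution with a linear combination of
$e^{\pm i\pi|\mathbf{r}|^{2}/2}$. Multiply the convolution with $w$ by a
smooth cutoff that equals $1$ on $B_{a}$ and is supported in $B_{2a}$. The
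product has Sobolev norm of order $9$ at most $Cb^{C}\Vert w\Vert$. The
integral is therefore at most $Cb^{C}\Vert w\Vert\Vert u\Vert_{-9}$, whence
\begin{equation*}
\Vert u\Vert+\Vert w\Vert\leq
Cb^{C}\left(\Vert\Psi\Vert+\Vert u\Vert_{-9}\right).
\end{equation*}
Together with (\ref{neg}) this gives the upper estimate. $\square$

\section{The lower estimate}

We argue by duality, using radial objects only. Let $\sigma=\pi(\alpha+1/2)$
and $\chi(z)=2e^{i\sigma z}(1-\Theta_{a}(z))$. Then $\chi\in H^{2}$ and
$\Vert\chi\Vert^{2}=8\pi a$. By the definition of $N$, the linear functional
$h\mapsto\int_{\RR}\tilde{u}\chi\dd x$ is well defined on the functions
(\ref{h}) and has norm at most $CN\sqrt{a}$. Since $h^{\ast}\in H^{2}$, there
exists $g\in H^{2}$ with $\Vert g\Vert\leq CN\sqrt{a}$ such that
\begin{equation*}
\int_{\RR}hg\dd x=\int_{\RR}\tilde{u}\chi\dd x
\end{equation*}
for all radial pairs. Substitute (\ref{h}) and take first $u=0$, then $w=0$.
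As $\tilde{w}^{\ast}$ and $\tilde{u}^{\ast}$ fill
$\mathcal{K}_{\Theta_{b}}$ and $\mathcal{K}_{\Theta_{a}}$, we get
\begin{equation*}
g(z-1)-\varepsilon g(z+1)\in\Theta_{b}H^{2},\qquad
g(z-1)+\varepsilon g(z+1)-\chi(z)\in\Theta_{a}H^{2}.
\end{equation*}
Put
\begin{equation*}
g_{+}(z)=g(z-1)-e^{i\sigma z},\qquad
g_{-}(z)=e^{i\sigma z}-\varepsilon g(z+1),\qquad g_{0}=g_{+}+g_{-}.
\end{equation*}
The two inclusions and the inequalities $b\geq a$, $N\geq1$ imply
\begin{equation}
|g_{0}|\leq CN\sqrt{a}\,y^{-1/2}e^{-bP},\qquad
|g_{\pm}|\leq CN\sqrt{a}\,(1+y^{-1/2})e^{-aP}. \label{gb}
\end{equation}

The exponential terms disappear from the functions
$F_{j}=(g_{j}'-i\sigma g_{j})/N$, so $|F_{+}(z+2)|=|F_{-}(z)|$. Take any
sequence $a\rightarrow\infty$. By (\ref{gb}) and the Cauchy inequality on
discs of radius $1/a$, the functions (\ref{up}) satisfy the conditions of
Lemma \ref{LC}(B). Hence $f_{+}\leq-V\leq-\gamma$ on the path $\Gamma$ of
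Lemma \ref{LB}(v), that is,
\begin{equation*}
\left\vert\left(e^{-i\sigma z}g_{+}\right)'\right\vert\leq
Ne^{-(\gamma+o(1))a}\quad\text{on }\Gamma.
\end{equation*}
At the initial point of $\Gamma$ the same bound holds for $g_{+}$ by
(\ref{gb}). Integrating, we find
$|g_{+}(1+iy_{\ast})|\leq Ne^{-(\gamma+o(1))a}$. The mirror image of $\Gamma$
gives the same bound for $g_{-}(-1+iy_{\ast})$. On the other hand
$\varepsilon e^{2i\sigma}=-1$, and so
\begin{equation*}
\varepsilon g_{+}(1+iy_{\ast})+g_{-}(-1+iy_{\ast})
=e^{-\sigma y_{\ast}}\left(e^{-i\sigma}-\varepsilon e^{i\sigma}\right)
=2e^{-\sigma y_{\ast}-i\sigma}.
\end{equation*}
The right side is a nonzero constant. Therefore $N\geq e^{(\gamma+o(1))a}$.
Since $a=\pi\ff/4$, this completes the proof of (\ref{lim}). $\square$

\section{The comparison principle}

\textit{Proof of Lemma \ref{LC}.} We treat both parts together, with the
notation
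\begin{equation*}
\begin{array}{lllll}
\text{(A)} & \Omega_{0}=\Sigma, & \omega_{0}=V, &
\Omega_{\pm}=\HH\cap\{\pm x\geq0\}, & \omega_{\pm}=W;\\
\text{(B)} & \Omega_{0}=\HH, & \omega_{0}=-W, &
\Omega_{\pm}=\Sigma\cap\{\pm x\geq0\}, & \omega_{\pm}=-V.
\end{array}
\end{equation*}
We show that $f_{j}\leq\omega_{j}$ on $\Omega_{j}$ for all $j$. By the
hypotheses and Lemma \ref{LB}(ii),
\begin{equation}
\limsup\,(f_{j}-\omega_{j})\leq0\quad\text{as }z\in\Omega_{j}
\text{ tends to a point of }\RR\cup\{\infty\}. \label{bd}
\end{equation}

If $y_{0}>0$, we may assume that $f_{j}(iy_{0})=-\infty$. Indeed, all
hypotheses are preserved when the function
$\delta\log\frac{1}{2}|e^{i\pi z}-e^{-\pi y_{0}}|$, $\delta>0$, is added to
each $f_{j}$. Letting $\delta\rightarrow0$ gives the assertion off $iy_{0}$.
It extends to $iy_{0}$ because the value of a subharmonic function at a point
equals its upper limit along any segment ending there \cite{R}.

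Suppose that $M=\max_{j}\sup_{\Omega_{j}}(f_{j}-\omega_{j})>0$. By (\ref{bd})
it is attained for some $j$ at a point $z_{1}\neq iy_{0}$. It is enough to
show that one of the differences $f_{j}-\omega_{j}$ equals $M$ on a nonempty
open subset of $\Omega_{j}$. By the strong maximum principle it then equals
$M$ on a component of $\operatorname{int}\Omega_{j}\setminus i\RR$, which
contradicts (\ref{bd}).

\textbf{Case} $z_{1}\notin i\RR$. The difference $f_{j}-\omega_{j}$ is
subharmonic and at most $M$ in a full neighbourhood of $z_{1}$. If $z_{1}$
lies on a side $x=\pm1$ of $\Omega_{j}$, we use here the periodicity of $V$,
together with that of $f_{0}$ in (A) or the relation $f_{+}(z+2)=f_{-}(z)$ in
(B). So the difference is constant near $z_{1}$.

\textbf{Case} $z_{1}=iy$, $y<y_{0}$. Near $z_{1}$ the weights are harmonic,
and $\omega_{0}<\omega_{+}=\omega_{-}$ by (iii). For $j=0$ we argue as before.
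Otherwise let, by symmetry, $j=+$. For $x\leq0$ we have
$f_{+}\leq\max(f_{0},f_{-})\leq M+\omega_{+}$ near $z_{1}$. Thus
$f_{+}-\omega_{+}$ has an interior local maximum and is constant near $z_{1}$.

\textbf{Case} $z_{1}=iy$, $y>y_{0}$. All weights coincide at $z_{1}$ and
$f_{0}\leq\max(f_{+},f_{-})$, so we may again assume that $j=+$. By (iv) and
evenness, near $z_{1}$ we have $\omega_{-}\leq\omega_{0}$, and there is a
harmonic function $\omega$ equal to $\omega_{+}$ for $x\geq0$ and to
$\omega_{0}$ for $x\leq0$. For $x\leq0$ we get
$f_{+}\leq\max(f_{0},f_{-})\leq M+\omega_{0}$. Thus $f_{+}-\omega$ has an
interior local maximum and equals $M$ near $z_{1}$. $\square$

\section{Construction of the barriers}

\textit{Proof of Lemma \ref{LB}.} Let $D$ be the quadrant $\{x>-1,\ y>0\}$
slit along $(0,iy_{0}]$. We construct a harmonic function $U$ in $D$ and set
\begin{equation}
W(z)=U(|x|+iy),\qquad V(z)=U(-|x|+iy)\quad(|x|\leq1), \label{VW}
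\end{equation}
extending $V$ periodically. We shall check that
\begin{equation}
U_{x}=0\ \text{on the vertical parts of }\partial D,\qquad
U_{x}(iy)<0\ \text{for }y>y_{0}. \label{sg}
\end{equation}
The first condition makes the even reflections harmonic across the slit and
across the lines $x=\pm1$. By the second, near the open ray $V$ is the maximum
and $W$ is the minimum of $U(z)$ and $U(-\bar{z})$. The single point $iy_{0}$
is removable for the subharmonicity of the continuous function $V$. Thus
(\ref{sg}) implies (i) and (iv).

\textbf{Case} $\rho=1$

Take $y_{0}=0$ and $U(z)=P(z)+P(z+2)$. Then (\ref{sg}) and (ii) are immediate,
and (iii) is void. The function $V(1+iy)=2y/(1+y^{2})$ has maximum $1$. The
segment $\Gamma=[i,1+i]$ satisfies (v), because $P(i)=1$ and
\begin{equation*}
V(x+i)=\frac{1}{1+x^{2}}+\frac{1}{1+(2-x)^{2}}\geq1,\qquad0\leq x\leq1.
\end{equation*}

\textbf{Case} $\rho>1$

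Let $k$ satisfy (\ref{mod}) and let $K'$ be the complementary integral. Recall
\cite{WW} that $Z$ is odd, has period $2K$, and satisfies
$Z(v+2iK')=Z(v)-i\pi/K$. Its poles are congruent to $iK'$ and have residue
$1$, and it is imaginary on the lines $\re v\in K\ZZ$. On the boundary of the
rectangle
\begin{equation*}
\mathcal{R}=\{0<\re v<K,\ -K'<\im v<0\}
\end{equation*}
the derivative $Z'$ is real. In the closed rectangle it has just one zero
$v_{0}\in(0,K)$, which is simple, and $\operatorname{cs}^{2}v_{0}=p/q$. Put
\begin{equation*}
z(v)=\frac{2iK}{\pi}Z(v),\qquad iy_{0}=z(v_{0}).
\end{equation*}
As $v$ runs along $\partial\mathcal{R}$ through
$-iK',\ 0,\ v_{0},\ K,\ K-iK',\ -iK'$, the point $z$ runs along $\partial D$
through $+\infty,\ 0,\ iy_{0},\ 0,\ -1,\ -1+i\infty$. By the argument
principle $z(v)$ maps $\mathcal{R}$ conformally onto $D$. Define $U=\re\Phi$,
where
\begin{equation*}
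\Phi=\frac{\pi}{2}\left(\frac{\rho}{q}Z(v+iK')-\frac{1}{p}Z(v-K+iK')\right).
\end{equation*}

\textit{Boundary values.} The function $U$ vanishes on the vertical sides of
$\mathcal{R}$, that is, on the real part of $\partial D$ and at infinity,
apart from the poles $v=0$ and $v=K$. Since $KZ'(0)=q$ and $KZ'(K)=-p$, near
these poles
\begin{equation}
\Phi=\frac{i\rho}{z}+\text{holomorphic},\qquad
\Phi=\frac{i}{z}+\text{holomorphic}, \label{pole}
\end{equation}
respectively. The first expansion holds to the right of the slit and the
second to the left. The real parts of the holomorphic terms vanish for real
$z$. This proves (ii). For $v=t-iK'$ the function $U$ equals the expression
maximized in (\ref{gam}), including the factor $\pi/2$. This proves the first
claim of (v).

Next,
\begin{equation*}
\frac{2}{\pi}\frac{\mathrm{d}\Phi}{\mathrm{d}v}
=\frac{1}{p}\left(k'^{2}\operatorname{sc}^{2}v+\frac{E}{K}\right)
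-\frac{\rho}{q}\left(\operatorname{cs}^{2}v+\frac{E}{K}\right).
\end{equation*}
Equation (\ref{mod}) says precisely that this derivative vanishes at $v_{0}$.
Hence $\mathrm{d}\Phi/\mathrm{d}z$ is a holomorphic function of $v$ on the
closed rectangle, except at $0$ and $K$. It is imaginary on the boundary and
zero at $-iK'$. So $\nabla U$ is continuous at the tip $iy_{0}$ and tends to
zero at infinity, and $U_{x}=0$ on $\partial D\setminus\{0\}$.

\textit{The sign of $U_{x}$.} Let $M=\sup_{y\geq y_{0}}U_{x}(iy)$, so that
$0\leq M<\infty$. In the quadrant $x,y>0$ we have $P_{x}<0$, and $U_{x}$ is
bounded above by (\ref{pole}). The maximum principle gives $U_{x}\leq M$
there. The function
\begin{equation*}
A(z)=U_{x}(z)+U_{x}(-\bar{z})
\end{equation*}
is harmonic in $D\cap\{|x|<1\}$. It is bounded above, since
$A=(\rho-1)P_{x}(|x|+iy)+O(1)$ near $0$. Its boundary values are at most $M$
on $x=\pm1$ and vanish on the rest of the boundary except $0$. Hence
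$A\leq M$. But $A=2U_{x}$ on the ray, so $2M\leq M$ and $M=0$. As $A$ is not
identically zero, $A<0$. This completes the proof of (\ref{sg}).

\textit{Property (iii).} For $0<x<1$ the harmonic function $W-V$ satisfies
$(W-V)_{x}=A$. Since $A<0$ there and $A=0$ on the slit, Hopf's lemma gives
$A_{x}<0$ on the right bank of the slit. Thus $(W-V)(iy)$ is strictly convex
for $0<y<y_{0}$. This function and its derivative tend to zero as
$y\rightarrow y_{0}$, by the continuity of $U$ and $\nabla U$ at the tip.
Therefore it is positive.

\textit{The path.} The open set $O=\Sigma\cap\{V>\gamma\}$ is bounded and does
not meet the lines $x=\pm1$. By the maximum principle and (ii), each of its
components has $0$ in its closure. Near $0$ the function $V$ is the real part
of a function with a simple pole, by (\ref{pole}). So $O$ meets a suitable
neighbourhood of $0$ in a connected set, which contains all points $iy$ with
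small $y>0$. It follows that $O$ is connected.

Let $V(1+iy_{\ast})=\gamma$. Near $1+iy_{\ast}$ the function $V$ is harmonic,
nonconstant, and symmetric about the line $x=1$. Hence some short segment
issuing from this point lies in $O$, except for the point itself. Join this
segment by a polygonal path in $O$ to a point $iy$ with $y\leq1/\gamma$.
Replacing $x$ by $|x|$ along the path, we obtain $\Gamma$. $\square$

\section{Reconstruction from the circles}

On the circles $|\xi|^{2}=l+\alpha$, $l=0,1,\dots$, equation (\ref{ctf}) reads
$\hat{\Psi}=(-1)^{l}\hat{u}$, whatever the size of $B_{b}$. We measure these
data by the Riemann sum for $\Vert\hat{u}\Vert^{2}$,
\begin{equation*}
\Vert u\Vert_{\circ}^{2}=\frac{1}{2}\sum_{l\geq0}\int_{S^{1}}
\left\vert\hat{u}\left(\sqrt{l+\alpha}\,\theta\right)\right\vert^{2}\dd\theta .
\end{equation*}
Let $N_{\circ}(\ff)$ be the least number such that
$\Vert u\Vert\leq N_{\circ}\Vert u\Vert_{\circ}$ for all $u\in L_{2}(B_{a})$.

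\begin{theorem}
\label{TC}For every real $\ff\geq2$,
\begin{equation*}
c\,\ff^{-2}e^{\pi^{2}\ff/8}\leq N_{\circ}(\ff)\leq C\,\ff\,e^{\pi^{2}\ff/8}.
\end{equation*}
\end{theorem}

Let $L_{\nu}(t)={}_{1}F_{1}(-\nu;1;t)$ be the Laguerre function, and put
\begin{equation*}
\tau=\pi a=\frac{\pi^{2}\ff}{4},\qquad
\Lambda(\nu,\nu')=\int_{0}^{\tau}L_{\nu}(t)L_{\nu'}(t)e^{-t}\dd t.
\end{equation*}
We identify the profiles with finite Laguerre transforms. The series below is
then an instance of Kramer's sampling theorem \cite{K}; for Laguerre functions
compare \cite{J}.

\begin{lemma}
\label{LL}Let $G$ be the profile of a radial function in $L_{2}(B_{a})$. For
real $\beta,s$ and $\nu=s-\beta$,
\begin{equation}
G(s)=\sum_{l\geq0}\Lambda(\nu,l)\,G(l+\beta),\qquad
|G(s)|^{2}\leq\Lambda(\nu,\nu)\sum_{l\geq0}|G(l+\beta)|^{2}. \label{lag}
\end{equation}
For each $s$ the inequality becomes an equality for some nonzero profile, and
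$\sum_{l}\Lambda(\nu,l)^{2}=\Lambda(\nu,\nu)$.
\end{lemma}

\textit{Proof.} The binomial series gives, for a large circle,
\begin{equation*}
L_{\nu}(t)=\frac{1}{2\pi i}\oint e^{t\zeta}
\left(1-\frac{1}{\zeta}\right)^{\nu}\frac{\mathrm{d}\zeta}{\zeta}.
\end{equation*}
Substitute $e^{i\pi z}=1-1/\zeta$ in (\ref{inv}). Since $i/z-\pi\zeta$ is
holomorphic at $\zeta=\infty$, we get
\begin{equation*}
G(s)=\frac{1}{2\pi i}\oint\int_{0}^{\tau}\frac{u_{0}(t/\pi)}{\pi}\,e^{t\zeta}
\Big(1+\sum_{j\geq1}A_{j}(t)\zeta^{-j}\Big)\dd t\,
\left(1-\frac{1}{\zeta}\right)^{\nu}\frac{\mathrm{d}\zeta}{\zeta}.
\end{equation*}
The coefficients $A_{j}$ do not depend on $s$ and grow at most geometrically
in $j$, uniformly on $[0,\tau]$. The function $\zeta^{-j}e^{t\zeta}$ differs
from
\begin{equation*}
\int_{0}^{t}\frac{(t-r)^{j-1}}{(j-1)!}e^{r\zeta}\dd r
\end{equation*}
by a polynomial in $1/\zeta$ without constant term, and such a polynomial
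contributes nothing to the contour integral. Hence
\begin{equation}
G(s)=\int_{0}^{\tau}\lambda(t)L_{s-\beta}(t)e^{-t}\dd t, \label{tr}
\end{equation}
where $\lambda e^{-t}$ is obtained from $u_{0}(t/\pi)/\pi$ by the identity
plus a Volterra operator with a bounded kernel. This map is invertible, so
every $\lambda\in L_{2}(0,\tau)$ occurs.

The polynomials $L_{l}$ form an orthonormal basis for the weight $e^{-t}$ on
$(0,\infty)$. The coefficients of $\lambda\mathbf{1}_{[0,\tau]}$ and
$L_{\nu}\mathbf{1}_{[0,\tau]}$ in this basis are $G(l+\beta)$ and
$\Lambda(\nu,l)$. All assertions follow from (\ref{tr}) and the Parseval
identity, with equality for $\lambda=L_{\nu}$. $\square$

\textit{Proof of Theorem \ref{TC}.} For $\nu>-1$,
\begin{equation*}
e^{-t}L_{\nu}(t)=\frac{1}{\Gamma(\nu+1)}\int_{0}^{\infty}
e^{-r}r^{\nu}J_{0}(2\sqrt{rt})\dd r.
\end{equation*}
Thus $|L_{\nu}(t)|\leq e^{t}$ for $t\geq0$, and
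$\Lambda(\nu,\nu)\leq e^{\tau}$ for $\nu\geq-1$. Take $\beta=\alpha$ if
$\alpha>0$ and $\beta=1$ if $\alpha=0$. For smooth $u$, apply (\ref{lag}) to
both profiles in (\ref{sl}). We obtain
\begin{equation}
\int_{S^{1}}|\hat{u}(\sqrt{s}\,\theta)|^{2}\dd\theta\leq
C(1+s)e^{\tau}\Vert u\Vert_{\circ}^{2},\qquad s\geq0. \label{low}
\end{equation}
Let $S$ be the first of the numbers $l+\alpha$ that exceeds $4\tau$. On each
interval $I=[l+\alpha,l+\alpha+1]$ the function
$\phi(s)=\hat{u}(\sqrt{s}\,\theta)$ satisfies
$\int_{I}|\phi|^{2}\leq2|\phi(l+\alpha)|^{2}+2\int_{I}|\phi'|^{2}$. Moreover
$|\phi'|^{2}\leq|\nabla\hat{u}|^{2}/4s$ and
$\Vert\nabla\hat{u}\Vert^{2}\leq4\tau\Vert u\Vert^{2}$. Therefore
\begin{equation*}
\int_{|\xi|^{2}>S}|\hat{u}|^{2}\dd\xi\leq
2\Vert u\Vert_{\circ}^{2}+\frac{1}{2}\Vert u\Vert^{2}.
\end{equation*}
Using (\ref{low}) for $s\leq S$, we get
$\Vert u\Vert^{2}\leq C\tau^{2}e^{\tau}\Vert u\Vert_{\circ}^{2}$. The reverse
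inequality
$|\phi(l+\alpha)|^{2}\leq2\int_{I}(|\phi|^{2}+|\phi'|^{2})$, $l\geq1$, shows
that $\Vert\cdot\Vert_{\circ}$ is continuous on $L_{2}(B_{a})$. So the upper
estimate holds for all $u$.

For the lower estimate take the extremal profile of Lemma \ref{LL} with
$\beta=\alpha$ and $\nu=1/2$. The corresponding radial function satisfies
\begin{equation*}
\pi^{-1}\Lambda\left(\tfrac{1}{2},\tfrac{1}{2}\right)
\Vert u\Vert_{\circ}^{2}
=\left\vert G\left(\alpha+\tfrac{1}{2}\right)\right\vert^{2}
\leq a\Vert u\Vert^{2}.
\end{equation*}
Since $L_{1/2}(t)\sim e^{t}t^{-3/2}/\Gamma(-1/2)$ as $t\rightarrow\infty$, we
have $\Lambda(\frac{1}{2},\frac{1}{2})\geq c\tau^{-3}e^{\tau}$. Hence
$N_{\circ}^{2}\geq c\tau^{-4}e^{\tau}$. $\square$

\begin{conclusion}
Any exact linear reconstruction from the circles, with any choice of the
generating function in \cite{P}, has norm at least $\exp(\pi^{2}\ff/8)$, up to
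a power of $\ff$. This is the power $\pi/2$ of the norm for the whole hologram
with equal supports. The exponent for the circles is strictly greater than the
exponent for the hologram at every finite ratio $\rho$, and it is the limit of
the latter as $\rho\rightarrow\infty$.
\end{conclusion}

\end{document}
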